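# The Limits of Replacing Data by Augmentations in Finite-Width Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel models, one well-chosen augmentation makes self-supervised learning (SSL) recover any target representation. For networks of finite width, the same construction only makes the target one global minimizer among many. We determine how many data points and augmentations are needed to exclude the others. The target is a generic tanh network with $L$ hidden layers and $d$ outputs. The learner has $L+s$ hidden layers, width $W$ and about $P$ parameters, and minimizes VICReg or the Spectral Contrastive Loss. With $k$ target-preserving augmentations, the number of data points needed to make every global minimizer a function of the target has order $P/k+N_s$, where

$$N_0=d,\qquad N_1=d\ln W,\qquad N_2=W(d+\ln W),\qquad N_s=sW^2\quad(s\ge3).$$

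Our lower and upper bounds match up to absolute constants, except for a factor $\ln\ln W$ when $s\in\{1,2\}$. The upper bound uses arbitrarily small input-space augmentations and no regularization. For $s=0$ it recovers the target everywhere, up to an affine map.

## 1 Introduction

Joint embedding methods learn from two resources: unlabeled data, and augmentations of that data. Experiments suggest that either can make up for a shortage of the other. Cropping alone gives strong representations on very large data sets (Moutakanni et al., 2024), and one heavily augmented image can train the early layers of a network (Asano et al., 2020).

Feigin, Fleissner and Ghoshdastidar (2024) study the best case. They fix a target representation and design an augmentation for it. For kernel models, one linear map on the feature space makes the least-norm minimizer of the loss affinely equivalent to the target. They name the restriction to kernels as their main limitation. For a finite-width network they show that the target is a global minimizer, and leave open when it is obtained in preference to other minimizers.

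This leads to our question: *when the features are learned, how many data points and augmentations does it take to force the target, and how far can augmentations replace data?*

**Contributions.** We answer this for fully connected tanh networks of every depth. The answer depends on the number $s$ of layers by which the learner is deeper than the target. These layers play the role of a projection head.

- We construct input-space augmentations whose global minimizers are exactly the normalized maps $g\circ f^*$, where $f^*$ is the target and $g$ is a head with $s$ hidden layers (Theorem 4.2). For $s=0$, one augmentation and $P+1$ data points give affine recovery.
- We prove that all target-preserving augmentations, on all data sets, need $\Omega(P/k+N_s)$ data points (Theorem 4.3). The construction is therefore optimal up to constants and, for $s\in\{1,2\}$, a factor $\ln\ln W$.
- As $s$ goes from $0$ to $3$, the amount of data that augmentations cannot replace is constant, logarithmic, nearly linear and then quadratic in the width.

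## 2 Related Work

**Augmentation Design.** We use the problem and losses of Feigin et al. (2024); see also Esser et al. (2025). For a network $\Theta\phi_\theta$, their augmentation projects the last hidden layer onto the row space of the target's readout $\Theta^*$. Every map $B\Theta^*\phi_\theta$ is invariant under it, so it does not determine the hidden weights $\theta$.

**Identifiability in SSL.** Von Kügelgen et al. (2021) identify invariant content up to a nonlinear bijection. Zimmermann et al. (2021) obtain linear identifiability from a model for the distribution of positive pairs. Both work at the population level. Saunshi et al. (2022) show that guarantees for disjoint augmentations must use the function class. We give finite-sample guarantees of this kind for deep networks.

**Identifiability of Networks.** Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2021) recover tanh networks from their input-output map. Our use of complex poles comes from this line of work. Grohs and Trödler (2026) show that $2P+1$ generic function values suffice, and such parameter counts go back to Sontag (2002). An SSL learner observes no function values, only pairs of inputs on which the target agrees. To handle this we use the transcendence theorem of Ax (1971), which Marcotte and Bruna (2026) apply to hypersurfaces in a study of self-attention.

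**Tomography and Widths.** Matoušek, Přívětivý and Škovroň (2008) prove that $k$ generic projections determine planar sets of $2^{\Omega(k/\log k)}$ points. Lemma C.2 adapts their colored-graph method to spaces of analytic functions. Our lower bounds use the classical switching components of that field, and the Borsuk–Ulam theorem in the manner of DeVore, Howard and Micchelli (1989).

## 3 Preliminaries

### 3.1 Problem Statement

**Networks.** A network with $D$ hidden layers and width $W$ alternates $D+1$ affine maps with coordinatewise $\tanh$, using at most $W$ neurons per hidden layer. For $D=0$ it is an affine map. The input of a neuron, as a function of the network's input, is its *preactivation*. For $D\ge1$, a scalar network on $\mathbb R^a$ has

$$P(a,D,W)=(a+2)W+(D-1)W(W+1)$$

parameters besides its output bias.

The target $f^*=A\tanh(u)+b$ maps $\mathbb R^m$ to $\mathbb R^d$, where $1\le d<m$. It has $L\ge1$ hidden layers of $w$ neurons, and $u=(u_1,\dots,u_w)$ lists the preactivations of the last one. The learner's class $\mathcal F$ consists of all networks $\mathbb R^m\to\mathbb R^{d'}$ with $L+s$ hidden layers and width $W\ge w$. The output dimension $d'$ is fixed in Section 3.2. We write $P=P(m,L+s,W)$.

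**Augmentations.** The data are $x_1,\dots,x_n\in\mathbb R^m$, and $z_i=f^*(x_i)$. An augmentation distribution $\mathcal T$ gives positive probability to the identity and to each of $k$ further maps $\mathbb R^m\to\mathbb R^m$. It is *target-preserving* if $f^*(Tx_i)=z_i$ for all $i$ and all $T$ in its support. The VICReg and SCL augmentations of Feigin et al. have the analogous property in feature space.

We say that $\mathcal T$ *identifies* $f^*$ if the loss attains its minimum over $\mathcal F$ and every global minimizer equals $g\circ f^*$ on $\mathbb R^m$ for some function $g$. Thus every minimizer must have all the invariances of the target.

**Assumptions.** Call $x$ *regular* if $\nabla f_1^*(x),\dots,\nabla f_d^*(x),\nabla v(x)$ are linearly independent for every nontrivial rational combination $v$ of the target's $Lw$ preactivations.

**Condition 3.1.** The target has a regular point, and $a^\top A$ has at least five nonzero entries for every $a\neq0$.

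**Condition 3.2.** The sample covariance of $z_1,\dots,z_n$ is nonsingular.

Feigin et al. also assume the second condition. The first is generic.

**Lemma 3.3.** *If $w\ge d+4$, almost every choice of target parameters satisfies Condition 3.1. Under Condition 3.1, almost every point is regular.*

### 3.2 Loss Functions

Let $Z,Z'$ have columns $Z_i=f(T_ix_i)$ and $Z_i'=f(T_i'x_i)$, with all $T_i,T_i'$ drawn independently from $\mathcal T$. For $\lambda,\mu,\nu>0$, VICReg and the Spectral Contrastive Loss (SCL) are

$$\mathcal L_{\rm VIC}=\mathbb E\Big[\frac\lambda n\|Z-Z'\|_F^2+\varrho(\operatorname{cov}Z)+\varrho(\operatorname{cov}Z')\Big],\qquad \varrho(C)=\frac\mu d\sum_i(1-C_{ii})^2+\frac\nu d\sum_{i\ne j}C_{ij}^2,$$

$$\mathcal L_{\rm SCL}=\mathbb E\Big[-\frac2n\sum_iZ_i^\top Z_i'+\frac1{n^2}\sum_{i\ne j}(Z_i^\top Z_j')^2+\frac1{2n^2}\sum_i\big(\|Z_i\|^4+\|Z_i'\|^4\big)\Big].$$

These are the versions used by Feigin et al. of the losses of Bardes et al. (2022) and HaoChen et al. (2021). We take $d'=d$ for VICReg. For SCL we take $d'=d+1$, because SCL counts the constant function as a feature. Call $f$ *normalized* if its covariance on the data (VICReg) or its second moment matrix on the data (SCL) is the identity.

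**Lemma 3.4.** *Assume Condition 3.2 and let $\mathcal T$ be target-preserving. For both losses, global minimizers over $\mathcal F$ exist. They are exactly the normalized $f\in\mathcal F$ with $f(Tx_i)=f(x_i)$ for all $i$ and all $T$ in the support of $\mathcal T$.*

## 4 Main Results

All results hold for both losses, and all proofs are in the appendix. We first define the augmentations, then describe their minimizers, and then show that they cannot be much improved.

Let $x$ be regular. After a permutation of coordinates, the implicit function theorem gives arbitrarily small open boxes $B\times B'\subset\mathbb R^{m-d}\times\mathbb R^d$ around $x$ in which the fibre $\{f^*=f^*(x)\}$ is the graph of an analytic map on $B$. We call such a graph a *patch* at $x$.

**Definition 4.1 (Fibre Augmentations).** Given distinct regular data points, choose a patch $M_i$ at each $x_i$. Draw views $y_{i1},\dots,y_{ik}\in M_i$ independently, with their $m-d$ free coordinates uniform on the box. The $j$-th augmentation sends each $x_i$ to $y_{ij}$ and fixes all other points.

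Put $\tau=\lceil6\ln W\cdot\ln(3\ln W)\rceil$ and

$$n_0=0,\qquad n_1=2(d+1)\tau,\qquad n_s=(d+1)W+(s-2)W(W+1)+2(W+1)\tau\quad(s\ge2).$$

**Theorem 4.2 (Minimizers under Fibre Augmentations).** *Assume Condition 3.1, $n>d$ and*

$$n>P/k+n_s .$$

*For almost every data set and every choice of patches, the following holds almost surely. The global minimizers over $\mathcal F$ are exactly the normalized maps $g\circ f^*$, where $g:\mathbb R^d\to\mathbb R^{d'}$ is a network with $s$ hidden layers and width $W$.*

*For $s=0$, every such $g$ is an injective affine map. For any $s$, if a minimizer has a Jacobian of rank $d$ somewhere, then $f^*$ is an affine function of its $L$-th hidden layer.*

By Lemma 3.4, these maps are minimizers for every target-preserving $\mathcal T$. No such distribution can therefore have a smaller set of minimizers. The next theorem shows that none can reach this set with much less data.

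**Theorem 4.3 (Lower Bound).** *Assume Conditions 3.1 and 3.2 and $W\ge3w$. If a target-preserving distribution with $k$ augmentations identifies $f^*$, then*

$$n\ \ge\ \max\Big\{\frac{P}{16k},\ \frac{N_s}{48}\Big\},$$

*where $N_0=d$, $N_1=d\ln W$, $N_2=W(d+\ln W)$ and $N_s=sW^2$ for $s\ge3$.*

The lower bound allows the data and the augmentations to be chosen with full knowledge of the target and the learner. Up to absolute constants, the two theorems compare as follows.

| Surplus depth | Necessary $n$ | Sufficient $n$ |
|---|---|---|
| $s=0$ | $P/k+d$ | the same |
| $s=1$ | $P/k+d\ln W$ | $P/k+d\ln W\ln\ln W$ |
| $s=2$ | $P/k+dW+W\ln W$ | $P/k+dW+W\ln W\ln\ln W$ |
| $s\ge3$ | $P/k+sW^2$ | the same |

If only the representation of the training data matters, no genericity is needed.

**Corollary 4.4 (Arbitrary Representations).** *Let $x_1,\dots,x_n\in\mathbb R^m$ be distinct, let $z_1,\dots,z_n\in\mathbb R^d$ have nonsingular covariance, and let $W\ge n+2d+5$. There are finitely many augmentations, moving only $x_1$ and by arbitrarily little, such that every global minimizer $f$ over one-hidden-layer networks of width $W$ satisfies $f(x_i)=g(z_i)$ for all $i$, with $g$ injective and affine.*

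## 5 Algorithm

A view of a regular point $x$ is produced in three steps.

1. Choose $d$ input coordinates for which the corresponding block of $Df^*(x)$ is invertible.
2. Add small uniform noise to the other $m-d$ coordinates.
3. Solve for the $d$ chosen coordinates that restore the value $f^*(x)$.

For small enough noise, Newton's method converges in the last step. The procedure works in the input space, so there is no feature map to invert. The learner's architecture affects only the number of views to draw.

## 6 Discussion

**Data and Augmentations.** For $s=0$ and $n>d$, only the product $kn$ matters. For $s\ge3$, $m=O(W)$ and $L=O(s)$, the term $N_s$ already has the order of $P$. Unlimited augmentations then save only a constant factor of data over a single one.

**The Role of Architecture.** At matching depth, uniqueness holds at every finite width $W\ge w$, given enough views. Extra depth leaves exactly the ambiguity of a head $g$. This head may discard information. When its Jacobian has full rank, removing it exposes the whole target to a linear probe.

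**Limitations.** Our results concern exact global minimizers of tanh networks. We prove no stability bound and make no claim about gradient descent. Theorem 4.2 applies under any rule for choosing among minimizers, including least norm. Theorem 4.3 produces a bad minimizer but does not show that such a rule selects it. It also does not cover augmentations that change the target. The factor $\ln\ln W$ remains open.

## A Proofs of the Statements in Section 3

Throughout, we use that a nonzero analytic function on a connected open set has a null zero set.

**Proof of Lemma 3.3.** For each nontrivial rational combination $v$, the Gram determinant of $\nabla f_1^*,\dots,\nabla f^*_d,\nabla v$ is analytic in the parameters and in $x$. There are countably many $v$. This proves the second claim. It also shows that $0$ is regular for almost every target, provided it is regular for one.

Take zero biases. The Jacobian $J_\ell$ of the layer-$\ell$ preactivations at $0$ is then the product of the first $\ell$ weight matrices. We can prescribe the first $d+1$ columns of each $J_\ell$ to be any matrix of rank $d+1$. Make the $Lw$ entries in the $(d+1)$-st columns linearly independent over $\mathbb Q$. Let $A$ send the first $d$ columns of $J_L$ to $e_1,\dots,e_d$ and the next to $0$. Then $\partial_{d+1}f^*(0)=0$ and $\partial_{d+1}v(0)\neq0$, so $0$ is regular.

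Finally, almost every $A$ has all $d\times d$ minors nonzero. Then $a^\top A$ has at most $d-1$ zero entries for $a\ne0$. ∎

**Proof of Lemma 3.4.** VICReg is nonnegative and vanishes exactly under the stated conditions. For SCL, put $C_i=\mathbb EZ_iZ_i^\top$ and $C=\frac1n\sum_iC_i$. Independence gives

$$\mathcal L_{\rm SCL}+d'=\|C-I\|_F^2+\frac2n\sum_i\mathbb E\|Z_i-\mathbb EZ_i\|^2+\frac1{n^2}\sum_i\mathbb E\|Z_iZ_i^\top-C_i\|_F^2,$$

which also vanishes exactly under those conditions.

It remains to satisfy them. Let $f_0=\tanh^{\circ s}(\epsilon f^*)$, where $\tanh^{\circ s}$ is the $s$-fold iterate. Since $f_0/\epsilon\to f^*$ pointwise, its covariance is nonsingular for small $\epsilon>0$. For SCL, append the constant output $1$ to $f_0$. An invertible linear map now normalizes $f_0$. This network has width $w$ and agrees on all views of each data point. ∎

## B Networks Restricted to a Fibre

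Assume Condition 3.1. Let $\mathcal U_0$ be the space of affine functions on $\mathbb R^m$, and set

$$\mathcal U_\ell=\operatorname{span}\big(\{1\}\cup\{\tanh v:v\in\mathcal U_{\ell-1}\}\big),\qquad\mathcal S=\operatorname{span}(1,f_1^*,\dots,f_d^*).$$

A finite sum $\sum_pc_p\tanh v_p$ is *reduced on a set $X$* if all $c_p\ne0$ and the restrictions $v_p|_X$ are nonconstant and distinct up to sign. Any sum can be reduced on $X$ by merging and deleting terms. This changes its values on $X$ only by a constant.

We classify the linear relations among neurons on a patch. Lemma B.1 treats affine preactivations, and Lemma B.2 reduces every depth to that case.

**Lemma B.1.** *Let $Y\subseteq\mathbb R^N$ be an affine subspace meeting $(-1,1)^N$, on which no nonzero linear form in at most four coordinates is constant. Let $G=\sum_pc_p\tanh\lambda_p$ be reduced on $\mathbb R^N$, with each $\lambda_p$ affine. If $G(\operatorname{artanh}t)$ is constant on $Y\cap(-1,1)^N$, then each $\lambda_p$ is a coordinate function up to sign.*

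*Proof.* Group the terms by direction, as $G(\zeta)=\sum_qG_q(q\cdot\zeta)$. Here the real vectors $q$ are pairwise nonproportional, and coordinate directions are represented by $e_j$. Each $G_q$ is meromorphic with simple poles.

*Step 1: continuation.* Let $Y^\circ$ be the complexification $Y_{\mathbb C}$ with the hyperplanes $t_j=\pm1$ removed. Then

$$\tilde Y=\{\zeta\in\mathbb C^N:\tanh\zeta\in Y^\circ\}$$

covers the connected manifold $Y^\circ$, and its fibres are the orbits of translation by $(i\pi\mathbb Z)^N$. The $2N$ removed hyperplanes are distinct. Hence a small loop around a general point of $t_j=1$ shifts $\zeta_j$ by $\pm i\pi$ and fixes the other coordinates. So $\tilde Y$ is connected.

By translation invariance, each $q\cdot\zeta$ is nonconstant on $\tilde Y$. Thus $G$ restricts to a meromorphic function on $\tilde Y$, which is constant by the identity theorem.

*Step 2: if $\gamma$ is a pole of $G_q$, then $q=e_j$ for some $j$ and $\gamma\in i\pi(\mathbb Z+\frac12)$.* Suppose otherwise. We find a connected complex manifold $X\subseteq\tilde Y\cap\{q\cdot\zeta=\gamma\}$ on which every other $q'\cdot\zeta$ is nonconstant. Since there are countably many poles, some point of $X$ avoids the poles of all other summands. Near that point $G$ is unbounded on $\tilde Y$, which contradicts Step 1.

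We use the following fact.

$(*)$ Fix the values of at most two coordinates on $Y_{\mathbb C}$. On the resulting subspace, no nontrivial combination $\sum_lq'_l\operatorname{artanh}t_l$ of the remaining coordinates is locally constant.

Indeed, by the hypothesis on $Y$, the remaining hyperplanes $t_l=\pm1$ stay distinct on that subspace. So the differential $\sum_lq_l'\,dt_l/(1-t_l^2)$ has a pole.

If $q=e_j$, then $\tanh\gamma$ is finite. Let $X$ be a lift, with $\zeta_j=\gamma$, of a small ball in $Y^\circ\cap\{t_j=\tanh\gamma\}$, and apply $(*)$.

Otherwise, after permuting coordinates and changing their signs, the equation $q\cdot\zeta=\gamma$ reads

$$\zeta_2=a\zeta_1+\beta(\zeta_3,\dots,\zeta_N),$$

with $a>0$ and $\beta$ affine. Take affine coordinates $(t_1,t_2,\sigma)$ on $Y_{\mathbb C}$, and a point $(1,1,\sigma_0)$ where $t_l\neq\pm1$ for all $l\ge3$. Near this point fix branches $\zeta_l=\operatorname{artanh}t_l$ for $l\ge3$. Then $\beta$ becomes a holomorphic function $\tilde\beta(t_1,t_2,\sigma)$. With $\xi=e^{-2\zeta_1}$, $\xi'=e^{-2a\zeta_1}$ and $\eta=\zeta_2-a\zeta_1$, the equation is

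$$\eta=\tilde\beta\Big(\frac{1-\xi}{1+\xi},\ \frac{1-\xi'e^{-2\eta}}{1+\xi'e^{-2\eta}},\ \sigma\Big).$$

At $\xi=\xi'=0$ the right side does not depend on $\eta$. The implicit function theorem therefore gives a holomorphic solution $\eta(\xi,\xi',\sigma)$ near $(0,0,\sigma_0)$. This defines $X$, parametrized by $\zeta_1$ in a right half-plane and $\sigma$ in a ball.

On $X$, eliminating $\zeta_2$ turns $q'\cdot\zeta$ into $q''\cdot\zeta$ plus a constant, with $q''\ne0$ and $q''_2=0$. Let $\zeta_1\to+\infty$. If $q_1''\ne0$, this function is unbounded. If $q_1''=0$, it tends to $\sum_{l\ge3}q_l''\zeta_l(1,1,\sigma)$, which is nonconstant by $(*)$. This completes Step 2.

*Step 3: conclusion.* Every nonempty reduced sum $\sum c\tanh(a\xi+\beta)$ in one variable has a pole. To see this, make all $a$ positive and take a term with the largest $a$. No other term has a pole at $(i\pi/2-\beta)/a$.

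By Step 2, only coordinate directions occur in $G$. Translation invariance of $\tilde Y$ then shows that each $G_{e_j}$ has period $i\pi$. Its poles lie in $i\pi(\mathbb Z+\frac12)$, so $G_{e_j}-c\tanh$ has no poles for a suitable real $c$. The reduced form of this difference is therefore empty. ∎

We use Ax's theorem in the following form.

**Theorem (Ax, 1971, Theorem 3).** *Let $y_1,\dots,y_N$ be real-analytic functions on a connected open subset of a Euclidean space, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+\operatorname{rank}Dy$ over $\mathbb R$, where the rank is the generic one.*

**Lemma B.2.** *Let $M$ be a patch at a regular point $x_0$. Suppose that $\alpha+\sum_pc_p\tanh v_p=0$ on $M$, where $\alpha$ is affine, $v_p\in\bigcup_\ell\mathcal U_\ell$, and the possibly empty sum is reduced on $M$. Then $\alpha$ is constant on $\mathbb R^m$. Moreover, after changing the signs of some pairs $(c_p,v_p)$, each $v_p$ agrees on $M$ with some $u_{j(p)}$, and $\sum_pc_pe_{j(p)}$ lies in the row space of $A$.*

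*Proof.* Let $\mathcal V$ be the finite set consisting of the input coordinates, the $u_j$, the $v_p$, and all preactivations in networks computing them. Regard these as functions on $M$. By regularity, $u_1,\dots,u_w$ are $\mathbb Q$-independent modulo constants. Extend them to a maximal such family $y_1,\dots,y_N$ in $\mathcal V$, with $y_j=u_j$ for $j\le w$, and put $t=\tanh y$.

Every $v\in\mathcal V$ is an affine function of $y$ with rational linear part. Write $v_p=\lambda_p(y)$. Since $\mathcal V$ contains the input coordinates, $\operatorname{rank}Dy=m-d$. Each $\tanh v$ is algebraic over $\mathbb R(t)$. Each member of $\mathcal V$ is affine in $x$ or in such functions, so it is algebraic over $\mathbb R(x,t)$. Ax's theorem gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,t)\ge m+N-d.$$

But $t$ takes values in

$$Y=\{t\in\mathbb R^N:A(t_1,\dots,t_w)^\top+b=f^*(x_0)\},$$

which has dimension $N-d$. Hence no nonzero polynomial function on $\mathbb R^m\times Y$ vanishes on $\Gamma=\{(x,t(x)):x\in M\}$.

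On the convex set $\mathbb R^m\times(Y\cap(-1,1)^N)$ consider

$$\Psi(x,t)=\alpha(x)+\sum_pc_p\tanh\lambda_p(\operatorname{artanh}t).$$

This analytic function vanishes on $\Gamma$. It is algebraic, because $e^{2\operatorname{artanh}t_j}=(1+t_j)/(1-t_j)$ and the $\lambda_p$ have rational linear parts. If $\Psi\not\equiv0$, its minimal equation with polynomial coefficients has a nonzero constant term. That polynomial would vanish on $\Gamma$, which is impossible. So $\Psi\equiv0$.

It follows that $\alpha$ is constant. The linear forms constant on $Y$ make up the row space of $(A\ \ 0)$, so Lemma B.1 applies by Condition 3.1. After sign changes, $\lambda_p(\zeta)=\zeta_{j(p)}$ with distinct $j(p)$. Then $\sum_pc_pt_{j(p)}$ is constant on $Y$, which gives the remaining claims. ∎

**Remark B.3.** The same proof applies without a target, with $M=\mathbb R^a$ and $Y=\mathbb R^N$. It shows that a nonempty sum of neurons reduced on $\mathbb R^a$ is nonconstant. This is known from Vlačić and Bölcskei (2021).

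**Proposition B.4.** *Let $M$ be a patch at a regular point.*

*(a) Suppose a nonempty sum $\sum_pc_p\tanh v_p$ with $v_p\in\mathcal U_{\ell-1}$ is reduced on $M$ and constant on $M$. Then $\ell=L$, the sum has at least five terms, and each $v_p$ agrees on $M$ with some $\pm u_j$.*

*(b) Suppose $h\in\mathcal U_\ell$ is constant on $M$. If $\ell<L$, then $h$ is constant. If $\ell=L$, then $h\in\mathcal S$.*

*Proof.* We first show, by induction on $\ell$, that if $v\in\mathcal U_a$ agrees on $M$ with a target preactivation $u'$ of layer $\ell$, then $a=\ell-1$.

For $\ell=1$ and $a\ge1$, the relation $v-u'=0$ would have a nonconstant affine part, contrary to Lemma B.2. For $\ell\ge2$, some neuron $\tanh u''$ of layer $\ell-1$ has nonzero weight in $u'$. By regularity, $u''$ is nonconstant on $M$ and differs there, up to sign, from all other target preactivations. By Lemma B.2, its term must disappear when $v-u'$ is reduced on $M$. So $a\ge1$, and $u''$ agrees on $M$ with a member of $\mathcal U_{a-1}$. Induction gives $a-1=\ell-2$.

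Part (a) now follows from Lemma B.2 and Condition 3.1.

We prove (b) by induction. The case $\ell=0$ is Lemma B.2 with an empty sum. For $1\le\ell\le L$, write $h=c_0+\sum_pc_p\tanh v_p$, reduced on $\mathbb R^m$. Applying the induction hypothesis to $v_p$ and $v_p\pm v_{p'}$ shows that the sum is also reduced on $M$. If $\ell<L$, it is empty by (a). If $\ell=L$, Lemma B.2 gives functions $v_p-u_{j(p)}\in\mathcal U_{L-1}$ that vanish on $M$, and hence everywhere. The coefficients lie in the row space of $A$, so $h\in\mathcal S$. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 4.2

We need two auxiliary results. A set is *definable over* a finite real tuple $\omega$ if it is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ with parameters $\omega$. A tuple is *generic over* $\omega$ if it lies in no null set definable over $\omega$. There are countably many such sets, so almost every tuple is generic over a fixed $\omega$.

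This structure is o-minimal (Wilkie, 1996). Consequently, definable closure is a pregeometry, and a tuple is generic over $\omega$ exactly when its coordinates are independent over $\omega$ in that pregeometry (Pillay, 1988, §1).

**Lemma C.1.** *Let a tuple of vectors be generic over $\alpha$, and let $\omega\in\mathbb R^Q$. After deleting at most $Q$ of the vectors, the tuple is generic over $(\alpha,\omega)$.*

*Proof.* Adjoining $Q$ parameters lowers the rank of the set of coordinates by at most $Q$. Take a maximal subset of coordinates independent over $(\alpha,\omega)$, and delete the vectors that have a coordinate outside it. ∎

**Lemma C.2.** *Let $E$ be an $e$-dimensional space of analytic functions on $\mathbb R^d$ with a basis $\psi=(\psi_1,\dots,\psi_e)$ definable over $\omega$. Let $(z_i)_{i\in I}$ be generic over $\omega$, and let $G\subseteq E$ satisfy $1\le|G|\le W$. Suppose that for every $i\in I$ and $g\in G$, some other $g'\in G$ has $g'(z_i)=g(z_i)$. Then $|I|<2e\tau$.*

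*Proof.* Suppose $|I|\ge2e\tau$. For each $i$, choose a matching on $G$ with at least $|G|/3$ edges, each joining two functions that agree at $z_i$.

*An expanding subset.* Let $\mu(S)$ be the average over $i$ of the number of matching edges inside $S\subseteq G$. Choose $S$ with $|S|\ge2$ maximizing $\rho=\mu(S)/(|S|\ln|S|)$. Then $1/(3\ln W)\le\rho<1$. For $\emptyset\neq B\subsetneq S$, maximality gives

$$\mu(S)-\mu(B)-\mu(S\setminus B)\ge\rho|B|\ln(|S|/|B|).$$

A matching has at most $|B|$ edges leaving $B$. So a fraction at least $\rho\ln(|S|/|B|)$ of the matchings join $B$ to $S\setminus B$.

*Connecting it.* Start from the empty graph on $S$ and add the matchings of independent uniform indices. Suppose the current components are $B_1,\dots,B_c$ with $c\ge2$. In the next step, the expected number of components joined to another one is at least

$$\rho\sum_j\ln(|S|/|B_j|)\ge\rho\,c\ln c.$$

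The new number $c'$ of components thus satisfies $\mathbb Ec'\le c(1-\frac\rho2\ln c)$. By Jensen's inequality, $\mathbb E\ln c'\le(1-\frac\rho2)\ln c$, which also holds for $c=1$. After $\tau$ steps,

$$\mathbb E\ln c\le \exp(-\rho\tau/2)\ln W\le\tfrac13<\tfrac12\ln2.$$

So $S$ is connected with probability at least $1/2$. Sampling without replacement can only increase this probability. Choosing $2e$ disjoint $\tau$-subsets of $I$ at random shows that there are disjoint sets $I_1,\dots,I_e$ that each connect $S$.

*A determinant.* For each $I_j$ fix a spanning tree of $S$, with each edge labelled by an index in $I_j$ whose matching contains it. Fix $g_0\in S$. Consider unknowns $p_g\in\mathbb R^e$ for $g\in S$, with $p_{g_0}=0$, and the equations

$$\langle p_g-p_{g'},\psi(\zeta_i)\rangle=0\qquad\text{for each tree edge }gg'\text{ labelled }i.$$

This is a square linear system. Its determinant $\Delta(\zeta)$ is analytic and definable over $\omega$. Choose points $a_j$ such that $\psi(a_1),\dots,\psi(a_e)$ is a basis of $\mathbb R^e$, and put $\zeta_i=a_j$ for $i\in I_j$. The system then has only the zero solution, so $\Delta\not\equiv0$.

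Genericity gives $\Delta(z)\ne0$. But at $\zeta=z$, the coefficient vectors of the functions $g-g_0$ form a nonzero solution. This is a contradiction. ∎

**Proof of Theorem 4.2.** For almost every data set, the $x_i$ are distinct and regular. Since $f^*$ is a submersion almost everywhere, we may also assume that $(z_i)$ is generic over the empty tuple. As $n>d$, Condition 3.2 then holds. Let $\alpha$ list the target parameters, the data and the corners of the boxes. Almost surely, the free coordinates of the views are generic over $\alpha$.

By Lemma 3.4, every map described in the theorem is a minimizer. Conversely, fix a network computing a minimizer $f$, and let $h$ be one of its outputs.

*Step 1: $h$ is constant on more than $n_s$ patches.* Let $\theta\in\mathbb R^P$ list the parameters of $h$ other than its output bias. Lemma 3.4 gives $h(y_{ij})=h(x_i)$. If $h$ is nonconstant on $M_i$, the free coordinates of each of the $k$ views on $M_i$ lie in a null set definable over $(\alpha,\theta)$. By Lemma C.1, this happens for at most $P/k$ indices $i$.

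For $s=0$, Proposition B.4(b) now gives $h\in\mathcal S$. So $f=g\circ f^*$ with $g$ affine, and normalization forces $g$ to be injective. From now on let $s\ge1$.

*Step 2: the invariant part of the head.* Let $v_{t,j}$ be the preactivations in layer $L+t$ of the learner, for $1\le t\le s$. We define spaces $E_t$ of analytic functions on $\mathbb R^d$, starting with the affine functions $E_0$.

Given $E_{t-1}$, choose a linear map $\pi_t:\mathcal U_{L+t-1}\to E_{t-1}$ with $\pi_t(g\circ f^*)=g$ for $g\in E_{t-1}$. This is possible because the image of $f^*$ has interior, so $g\mapsto g\circ f^*$ is injective. Put $g_{t,j}=\pi_tv_{t,j}$. Call neuron $j$ *invariant* if $v_{t,j}\in E_{t-1}\circ f^*$, or equivalently if $v_{t,j}=g_{t,j}\circ f^*$. Set

$$E_t=\operatorname{span}\big(\{1\}\cup\{\tanh g_{t,j}:j\text{ invariant}\}\big).$$

One network with $s$ hidden layers and width $W$ computes all of $E_s$ through its affine readouts. It therefore suffices to show $h\in E_s\circ f^*$.

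The functions $g_{t,j}$ with $t<s$ are described by a tuple $\omega$ of $Q$ weights. For $s=1$ we have $Q=0$ and $\dim E_0=d+1$. For $s\ge2$ we have $Q=(d+1)W+(s-2)W(W+1)$ and $\dim E_{s-1}\le W+1$. In both cases $E_{s-1}$ has a basis definable over $\omega$. By Step 1 and Lemma C.1, there is a set $I$ such that

$$|I|\ge2\tau\dim E_{s-1},\qquad (z_i)_{i\in I}\text{ is generic over }\omega,\qquad h\text{ is constant on }M_i\text{ for }i\in I.$$

*Step 3: the inner layers.* Fix $i\in I$. We prove the following for $0\le t<s$.

$(H_t)$ Every affine function of layer $L+t$ that is constant on $M_i$ lies in $E_t\circ f^*$.

Statement $(H_0)$ is Proposition B.4(b). Assume $(H_{t-1})$, where $1\le t\le s$. Let $c_0+\sum_{j\in J}c_j\tanh v_{t,j}$ be reduced on $\mathbb R^m$ and constant on $M_i$, and suppose $j\in J$ is not invariant.

By $(H_{t-1})$, $v_{t,j}$ is nonconstant on $M_i$. By Proposition B.4(a), its term must disappear when the sum is reduced on $M_i$. So $v_{t,j}\pm v_{t,j'}$ vanishes on $M_i$ for some other $j'\in J$ and some sign. Applying $(H_{t-1})$ again gives

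$$v_{t,j}\pm v_{t,j'}=\gamma\circ f^*,\qquad\gamma=g_{t,j}\pm g_{t,j'}\neq0,\qquad\gamma(z_i)=0.\tag{1}$$

If $t<s$, then $\gamma$ is definable over $\omega$, so (1) contradicts genericity. All $j\in J$ are therefore invariant, which proves $(H_t)$.

*Step 4: the last layer.* Write $h=c_0+\sum_{j\in J}c_j\tanh v_{s,j}$, reduced on $\mathbb R^m$. Suppose $j_0\in J$ is not invariant, and let

$$G=\{g\in E_{s-1}:\ v_{s,j_0}+g\circ f^*=\pm v_{s,j}\text{ for some }j\in J\}.$$

Then $0\in G$. No $j$ can occur with both signs, since $j_0$ would then be invariant. Hence $|G|\le W$.

Every $j$ that occurs is non-invariant, so (1) applies to it with $t=s$, for every $i\in I$. Thus for each $g\in G$ and $i\in I$, one of $g\pm\gamma$ is another element of $G$ with the same value at $z_i$. This contradicts Lemma C.2. So $h\in E_s\circ f^*$.

Finally, $f$ is a smooth function of the invariant preactivations $v_{1,j}=g_{1,j}\circ f^*$. If $Df$ has rank $d$ somewhere, the linear parts of these affine maps $g_{1,j}$ span $\mathbb R^d$. Then $f^*$ is an affine function of these preactivations, and hence of layer $L$. ∎

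### C.2 Proof of Theorem 4.3

**Lemma C.3.** *Let $M$ be a patch at a regular point, with $a=m$, or let $M=\mathbb R^a$. Let $D,R\ge1$. Take fewer than $P(a,D,R)$ homogeneous linear conditions on the values of a function at finitely many points of $\mathbb R^a$. Some scalar network with $D$ hidden layers and width $2R$ satisfies them and is nonconstant on $M$.*

*Proof.* Let $h_\theta$ be the scalar network with $D$ hidden layers of $R$ neurons and no output bias. Fix $x_0\in M$. Choose $\theta$ with all weights nonzero, and choose its biases so that the preactivations of each layer take distinct positive values at $x_0$. In the case of a patch, make these values larger than all $|u_j(x_0)|$.

For small $\delta$, these properties persist at $\theta\pm\delta$, whose preactivations we call $v^\pm_{\ell,j}$. Within a layer, the only possible coincidences up to sign on $M$ are $v_{\ell,j}^+=v_{\ell,j}^-$.

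The first-layer preactivations are nonconstant on $M$, by Proposition B.4(b) in the case of a patch. Suppose those of layer $\ell$ are nonconstant. By Proposition B.4(a) or Remark B.3, the distinct functions among $1$ and $\tanh v_{\ell,j}^\pm$ are linearly independent on $M$. The preactivations of the next layer are then nonconstant too. So this independence holds in every layer.

Suppose $h_{\theta+\delta}-h_{\theta-\delta}$ is constant on $M$. Since the output weights are nonzero, independence forces $v_{D,j}^+=v_{D,j}^-$ on $M$ for all $j$, and equal output weights. In the same way, equality of the preactivations in one layer forces equality of their weights, their biases and the preactivations below. In the first layer, affine functions that agree on $M$ are identical. Hence $\delta=0$.

Evaluating the linear conditions on $h_{\theta+\delta}-h_{\theta-\delta}$ gives an odd continuous map from a small sphere in $\mathbb R^{P(a,D,R)}$ to a space of dimension less than $P(a,D,R)$. By the Borsuk–Ulam theorem it has a zero. ∎

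**Proof of Theorem 4.3.** Put

$$R=\lfloor(W-w-1)/2\rfloor,\qquad r=\lfloor\log_2(W-w)\rfloor.$$

Since $W\ge3w\ge15$, we have $R\ge W/4$ and $r\ge\frac12\ln W$.

Let $f_0$ be the network from the proof of Lemma 3.4. Call a scalar function $h$ *spurious* if

- it is an output of a network obtained by adding at most $W-w$ neurons to each layer of $f_0$,
- it agrees on all views of each data point, and
- it is nonconstant on some patch.

Given such an $h$, add a small nonzero multiple of it to the first output of $f_0$, and normalize by an invertible linear map. By Lemma 3.4 the result is a global minimizer, and it is not a function of $f^*$. So if $\mathcal T$ identifies $f^*$, no spurious function exists.

*The number of views.* Apply Lemma C.3 to a patch and the $kn$ conditions $h(Tx_i)=h(x_i)$. It produces a spurious function unless $kn\ge P(m,L+s,R)\ge P/16$.

*The number of data points.* For $s=0$, Condition 3.2 gives $n>d$. Let $s\ge1$, and let $v$ be $\tanh^{\circ(L+s-1)}$ applied to the first input coordinate. It uses one neuron per layer. By Proposition B.4(b) that coordinate, and hence $v$, is nonconstant on every patch.

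Suppose that a network on $\mathbb R^d$ with $s-1$ hidden layers and width $2R$ has nonzero outputs $g_1,\dots,g_p$, with $p\le r$, such that each $z_i$ is a zero of some $g_j$. Define

$$h=\sum_{S\subseteq\{1,\dots,p\}}(-1)^{|S|}\tanh\Big(v+\sum_{j\in S}g_j\circ f^*\Big).$$

This needs $2^p\le W-w$ new neurons in the last hidden layer, and at most $2R+1\le W-w$ in each earlier one. If $g_j(z_i)=0$, the terms cancel in pairs on the entire fibre $\{f^*=z_i\}$. So $h$ vanishes on all views.

Next choose a regular point $x$ with $g_j(f^*(x))\ne0$ for all $j$. On a patch at $x$, the preactivations in $h$ are constant shifts of $v$. Exactly one set $S$ gives the largest shift, so its term survives reduction. Since $L+s\ne L$, Proposition B.4(a) shows that $h$ is nonconstant on this patch. Thus $h$ is spurious, and no such $g_1,\dots,g_p$ can exist.

We apply this in three ways.

1. Let $s=1$. Any $d$ points lie in the zero set of a nonzero affine function. Hence $n>rd\ge N_1/2$.
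2. Let $s\ge2$, and let $\psi$ be $\tanh^{\circ(s-2)}$ applied to the first coordinate of $\mathbb R^d$. By Remark B.3, the functions $1,\tanh(\psi+1),\dots,\tanh(\psi+R)$ are linearly independent. Some nonzero combination of them vanishes at any given $R$ points. Hence $n>rR\ge\frac18W\ln W$.
3. Let $s\ge2$. If $n<P(d,s-1,R)$, Lemma C.3 with $M=\mathbb R^d$ gives one nonzero $g_1$ vanishing at all $z_i$. Hence $n\ge P(d,s-1,R)\ge dW/4+(s-2)W^2/16$.

For $s=2$, the last two bounds give $n\ge N_2/12$. For $s\ge3$, the last gives $n\ge N_s/48$. ∎

### C.3 Proof of Corollary 4.4

We build a one-hidden-layer target with $w=n+2d+5$ neurons. Consider the $n+d+1$ functionals given by the values at $x_1,\dots,x_n$ and the first $d+1$ partial derivatives at $x_1$. One-hidden-layer tanh networks are dense in $C^1$ on compact sets (Hornik et al., 1990), so these functionals are linearly independent on the span of all neurons. For almost every choice of $u_1,\dots,u_w$, their matrix on the first $n+d+1$ neurons is therefore invertible, and the numbers $\partial_{d+1}u_j$ are $\mathbb Q$-independent.

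Choose the last $d+4$ columns of $A$ with all $d\times d$ minors nonzero. Solve for the other columns so that

$$f^*(x_i)=z_i,\qquad\partial_jf^*(x_1)=e_j\quad(j\le d),\qquad\partial_{d+1}f^*(x_1)=0.$$

Then $x_1$ is regular, and Conditions 3.1 and 3.2 hold.

Draw $P+1$ views on a small patch at $x_1$, and let the corresponding augmentations fix all other points. As in Step 1 of the proof of Theorem 4.2, almost surely every output of every minimizer is constant on this patch. Proposition B.4(b) gives $f=g\circ f^*$ with $g$ affine, and normalization makes $g$ injective. ∎
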